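\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cu}{\mathfrak i}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dc}{dc}

\begin{document}
\title{Quasi-Toeplitz matrices with superpolynomially many\\ isolated eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A=T(a)+E$ be a semi-infinite quasi-Toeplitz (QT) matrix, where $T(a)$ is Toeplitz with bandwidth at most $d$ and $E$ vanishes outside its leading $k\times k$ block. It is shown that no polynomial in $d$ and $k$ bounds the number of isolated eigenvalues of $A$. For all sufficiently large $d$ and all $k\ge d$ there are real QT matrices, arbitrarily close to a symmetric one, with at least $k\,d^{(\log_2 d)/30}$ isolated eigenvalues. Therefore, a finite section of polynomial size cannot always supply one starting approximation for each of them. For block tridiagonal matrices with $s\times s$ blocks, the phenomenon occurs also far from the essential spectrum, provided that corrections of large norm are allowed: changing the first diagonal block of a block Toeplitz matrix of norm at most 1 may create $s^{c\log s/\log\log s}$ eigenvalues in the interval $(2,3)$. Finally, an upper bound of the form $\exp(s^{o(1)})$ for scalar matrices with $d,k\le s$ is shown to imply Valiant's conjecture that the permanent has no determinantal representation of polynomial size.
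\end{abstract}

\section{Introduction}
Given a Laurent polynomial $a(z)=\sum_{i=-d}^d a_iz^i$, let $T(a)=(a_{j-i})_{i,j\ge1}$ be the associated semi-infinite Toeplitz matrix. If $E$ is a semi-infinite matrix whose nonzero entries lie in the leading $k\times k$ block, then $A=T(a)+E$ is a finitely representable quasi-Toeplitz (QT) matrix. We say that $A$ has \emph{type} $(d,k)$, where $d$ and $k$ are meant as upper bounds, and we regard $A$ as an operator on $\ell^2$. By an \emph{isolated eigenvalue} we mean an eigenvalue that is an isolated point of the spectrum. Eigenvalues are always counted without multiplicity.

These matrices and their block versions model a homogeneous medium with a boundary. They arise from queues with an unbounded buffer \cite{blm}, and from finite difference schemes, where eigenvalues created by the boundary conditions may destroy stability \cite{bw}. The spectral theory of $T(a)$ is presented in \cite{bg}, and an arithmetic of QT matrices is implemented in \cite{bmr}.

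Bini, Iannazzo, Meini, Meng and Robol \cite{bimmr} reduced the computation of the isolated eigenvalues of $A$ to a finite nonlinear eigenvalue problem, which they solve by Newton's iteration. To find all the eigenvalues, they start the iteration from each eigenvalue of the $N\times N$ finite section $A_N$. By default, $N$ is a constant multiple of the larger of the bandwidth and the size of the correction. They ask for theoretical estimates of a value of $N$ for which no eigenvalue is lost.

Behind this question there is a more basic one: how many eigenvalues are there to be found? The matrix depends on $2d+1+k^2$ parameters, and the nonlinear problem has at most $\max(d,k)$ equations. If $A$ is Hermitian, then by the minimax principle it has at most $k$ isolated eigenvalues. For non-Hermitian operators there are conditions which ensure that the discrete spectrum is finite \cite{eg}, \cite{gk}, and there are bounds which involve the norm of the perturbation and the distance from the unperturbed spectrum, see for instance \cite{hansmann}. One may hope that a polynomial in $d$ and $k$ is a bound in all cases.

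\subsection{Main results}
We prove that there is no such polynomial. For all sufficiently large $d$ and all $k\ge d$, we construct a real QT matrix of type $(d,k)$ with at least
\[
k\,d^{(\log_2d)/30}
\]
isolated eigenvalues (Theorem \ref{th:scalar}). Its Toeplitz part is symmetric positive semidefinite and depends only on $d$. The eigenvalues are real, and they are created by an arbitrarily small perturbation of a symmetric QT matrix.

The same quantity is then a worst-case lower bound on the truncation parameter $N$ of \cite{bimmr}, and on the size of any regular pencil whose spectrum contains the isolated eigenvalues. Moreover, for $k=d$ the data can be chosen as floating point numbers with $(\log d)^{O(1)}$ bits. Thus, no algorithm can list all the isolated eigenvalues of every QT matrix with floating point data, with relative error at most $1/2$, in time polynomial in the length of the input (Corollary \ref{cor:comp}).

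The eigenvalues in this example are very close to the essential spectrum. Our second result shows that, for block matrices, keeping away from the essential spectrum is not a remedy. For all sufficiently large $s$, there is a block tridiagonal Toeplitz matrix of norm at most 1, with $s\times s$ blocks, which acquires at least
\[
s^{c\log s/\log\log s}
\]
eigenvalues in $(2,3)$ when its first diagonal block is suitably changed (Theorem \ref{th:block}). Here $c>0$ is an absolute constant. The correction has a very large norm, and this is unavoidable. Indeed, if $\|T(a)\|\le1$ and $\|E\|$ is bounded, then the number of eigenvalues of modulus greater than 2 is at most linear in the rank of $E$ (Proposition \ref{prop:jensen}). The two theorems show that neither the restriction on the modulus nor, for block matrices, the restriction on the norm can be removed.

We do not determine the exact order of growth, but we show that a subexponential upper bound would settle a major open problem. If scalar QT matrices of type $(s,s)$ have at most $\exp(s^{o(1)})$ isolated eigenvalues, then the permanent has superpolynomial determinantal complexity. If they have at most $s^{O(\log s)}$, that is, if our lower bound has the right form, then $\mathrm{VP}\ne\mathrm{VNP}$ over $\mathbb C$ (Theorem \ref{th:valiant}).

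All the results rest on one observation. If $a(z)$ has a zero of order $2p$ on the unit circle, then the resolvent contains the fractional power $(-\lambda)^{1/(2p)}$. With several small primes $p$, the bandwidth is governed by their \emph{sum}. On the other hand, a determinant multiplies these powers, so that the denominator of the exponents is governed by their \emph{product}. The nonlinear eigenvalue problem can therefore imitate a polynomial equation of very high degree, in such a way that each positive root gives an eigenvector in $\ell^2$.

In the scalar case we combine this observation with Carstensen's lower bound for parametric shortest paths \cite{carstensen}, as developed in \cite{ms} and \cite{gr}; its bearing on Newton polygons is discussed in \cite{hy}. In the block case, fractional powers are replaced by the elliptic functions $\wp(u/p)$, and we show that an isogeny of superpolynomial degree is a small Schur complement in these functions. That argument uses a factorization in the spirit of the elliptic curve FFT of \cite{ecfft}, and the principle, due to Uhlig \cite{uhlig} for Boolean circuits, that many copies of a function may cost little more than one. The passage from real roots to the permanent follows Koiran \cite{koiran} and Koiran, Portier, Tavenas and Thomass\'e \cite{kptt}. The conjectures of these two papers, on sums of products of sparse polynomials, are refuted in the recent preprint \cite{disproof}, which we do not use.

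\subsection{Paper organization}
Section \ref{sec:prel} collects some facts on perturbation determinants and on primes. Section \ref{sec:scalar} concerns scalar matrices: we produce the fractional powers, describe a weighted graph, assemble the correction, and derive the computational consequences. Section \ref{sec:block}, which is independent of Section \ref{sec:scalar}, deals with block matrices. In Section \ref{sec:upper} we relate upper bounds to the permanent. Section \ref{sec:concl} contains final remarks and open problems.

\section{Preliminaries}\label{sec:prel}
We denote by $\|\cdot\|$ the operator norm on $\ell^2$ and by $\bm e_1,\bm e_2,\ldots$ the unit vectors. All the constants implied by $O(\cdot)$ are absolute. Two positive numbers are \emph{within a factor} $\Gamma$ if their ratio lies in $[\Gamma^{-1},\Gamma]$.

\subsection{The perturbation determinant}
The following two facts are standard.

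\begin{lemma}\label{lem:det}
Let $A_0$ be a bounded operator on $\ell^2$, and let $\Omega$ be the unbounded component of its resolvent set. Let $U,V$ have $L$ columns, all in $\ell^2$, and let $K\in\mathbb C^{L\times L}$. Then the spectrum of $A=A_0+UKV^T$ in $\Omega$ is the set of zeros of
\[
f(\lambda)=\det\bigl(I+KV^T(A_0-\lambda I)^{-1}U\bigr),
\]
and each of these zeros is an isolated eigenvalue of $A$.
\end{lemma}
\begin{proof}
We have $A-\lambda I=(I+UX)(A_0-\lambda I)$ with $X=KV^T(A_0-\lambda I)^{-1}$. The operator $I+UX$ is invertible if the finite matrix $I+XU$ is invertible, and has a nontrivial kernel otherwise. Since $f$ is holomorphic in $\Omega$ and tends to 1 at infinity, its zeros are isolated.
\end{proof}

\begin{proposition}\label{prop:jensen}
If $\|T\|\le1$ and $E$ has rank $s$, then $T+E$ has at most $s\log(1+3\|E\|)/\log\frac32$ eigenvalues of modulus greater than 2.
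\end{proposition}
\begin{proof}
The function $\det(I-\mu E(I-\mu T)^{-1})$ is holomorphic for $|\mu|<1$, equals 1 at $\mu=0$, and has modulus at most $(1+3\|E\|)^s$ for $|\mu|=3/4$. Jensen's formula bounds the number of its zeros in $|\mu|<1/2$.
\end{proof}

\subsection{Fractions with small prime denominators}
Let $p_1=3,p_2=5,\ldots$ be the odd primes. Given $r\ge1$, we set throughout the paper
\[
q=p_1+\cdots+p_r,\qquad Q=p_1\cdots p_r .
\]
Observe that $Q\ge3^r$, while $p_r=O(r^2)$ and $q=O(r^3)$. By the Chinese remainder theorem, for any integer $\alpha$ with $|\alpha|<Q$ there are integers $i_0,\ldots,i_r$ such that
\begin{equation}\label{eq:crt}
\frac\alpha Q=\sum_{j=1}^r\frac{i_j}{p_j}-i_0,\qquad 1\le i_j\le p_j\quad (1\le j\le r),\qquad 0\le i_0\le r.
\end{equation}
Moreover, $i_j=p_j$ only if $p_j$ divides $\alpha$.

\section{Eigenvalues of scalar QT matrices}\label{sec:scalar}
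In this section we look for negative eigenvalues, and we write $\lambda=-x$ with $x>0$.

\subsection{Fractional powers in the resolvent}
Let $J=T(z+z^{-1})$. Recall that the spectral measure of $J$ associated with $\bm e_1$ has density $\frac1{2\pi}\sqrt{4-y^2}$ on $[-2,2]$. For $1\le j\le r$ and $1\le i\le p_j$, consider the polynomials with integer coefficients
\[
b(y)=\prod_{l=1}^r(ry-l)^{2p_l},\qquad b_{j,i}(y)=(ry-j)^{-i}\prod_{l=1}^r(ry-l)^{p_l}.
\]
The matrix $b(J)$ is symmetric positive semidefinite. It agrees with $T(b(z+z^{-1}))$ outside the leading $2q\times2q$ block. In fact, $(J^m)_{l,l'}$ counts the walks of length $m$ from $l$ to $l'$ on the positive integers, and the restriction to positive integers has no effect if $l+l'>m$.

The vector $\bm u_{j,i}=b_{j,i}(J)\bm e_1$ is supported on the first $q$ components. Define
\begin{equation}\label{eq:h}
h_{j,i}(x)=\bm u_{j,i}^T(b(J)+xI)^{-1}\bm u_{j,i}
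=\int_{-2}^2\frac{b(y)}{b(y)+x}\,\frac{\sqrt{4-y^2}}{2\pi(ry-j)^{2i}}\,dy .
\end{equation}

\begin{lemma}\label{lem:h}
There is $\Gamma\ge1$, depending only on $r$ and satisfying $\log\Gamma=O(q\log(2r))$, such that
\begin{equation}\label{eq:hbound}
\Gamma^{-1}\le x^{(2i-1)/(2p_j)}\,h_{j,i}(x)\le\Gamma,\qquad 0<x\le1 .
\end{equation}
\end{lemma}
\begin{proof}
Set $p=p_j$ and $\eta=ry-j$. The part of the integral \eqref{eq:h} where $|\eta|>1/2$ lies between $0$ and $4^q$. If $|\eta|\le1/2$, then $0<y\le3/2$, so that the density lies between $1/5$ and $1/3$. In this range $b(y)$ and $\eta^{2p}$ are within a factor $(2r)^{2q}$, hence so are $b(y)/(b(y)+x)$ and $\eta^{2p}/(\eta^{2p}+x)$. Since $dy=d\eta/r$, it remains to estimate
\[
\int_{-1/2}^{1/2}\frac{\eta^{2p-2i}}{\eta^{2p}+x}\,d\eta
=x^{-(2i-1)/(2p)}\int_{2|w|\le x^{-1/(2p)}}\frac{w^{2p-2i}}{w^{2p}+1}\,dw .
\]
For $0<x\le1$, the last integral lies between $2^{-2p-1}/(2p+1)$ and $4$.
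\end{proof}

In particular, $h_{1,2}(x)$ behaves like $x^{-1/2}$. Given an integer $\alpha$ with $|\alpha|<Q$, take $i_0,\ldots,i_r$ from \eqref{eq:crt} and set
\[
g_\alpha=h_{1,2}^{\,2(r-i_0)}\prod_{j=1}^rh_{j,i_j},\qquad \gamma=r-\sum_{j=1}^r\frac1{2p_j}>0 .
\]
Then $g_\alpha$ is a product of at most $3r$ functions $h_{j,i}$, and
\begin{equation}\label{eq:g}
\Gamma^{-3r}\le x^{\gamma+\alpha/Q}\,g_\alpha(x)\le\Gamma^{3r},\qquad 0<x\le1 .
\end{equation}
Thus, apart from the common factor $x^{-\gamma}$, exponentially many powers of $x^{-1/Q}$ are available as short products. The next result turns determinants in these functions into eigenvalue problems.

\begin{proposition}\label{prop:real}
Let $H(x)$ be a diagonal matrix whose first $L'\ge0$ diagonal entries are $1/x$ and whose remaining $L\ge1$ diagonal entries are chosen, with repetitions, among the $h_{j,i}(x)$. There are a real symmetric positive semidefinite matrix $A_0$ and a real matrix $U$ such that, for any complex matrix $K$ of size $L'+L$:
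\begin{enumerate}
\item $A=A_0-UKU^T$ is a QT matrix of type $(2qL,\,L'+2qL)$ with symbol $a(z)=b(z^L+z^{-L})$;
\item if $x>0$ and $\det(I-KH(x))=0$, then $-x$ is an isolated eigenvalue of $A$.
\end{enumerate}
\end{proposition}
\begin{proof}
Set $A_0=0_{L'}\oplus(b(J)\otimes I_L)$. Let the first $L'$ columns of $U$ be $\bm e_1,\ldots,\bm e_{L'}$. If the diagonal entry of $H$ in position $L'+l$ is $h_{j,i}$, let the corresponding column of $U$ be $0\oplus(\bm u_{j,i}\otimes\bm e_l)$. Since $T(b(z+z^{-1}))\otimes I_L=T(a)$, both $A_0-T(a)$ and $UKU^T$ vanish outside the leading block of size $L'+2qL$. Moreover, $U^T(A_0+xI)^{-1}U=H(x)$, so that Lemma \ref{lem:det} applies.
\end{proof}

\subsection{A graph with many heaviest paths}
The following lemma is a version, with signs, of the construction in \cite{carstensen}, \cite{ms}, \cite{gr}. We include a short proof. A path in a layered graph is \emph{complete} if it crosses all the layers. Its weight is the sum of the weights of its edges, and its sign is the product of their signs.

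\begin{lemma}\label{lem:graph}
Let $n\ge1$, $W=2^n$, $B=W^n$ and $Z=8W^{n+2}$. There is a directed graph $\mathcal G$ with the following properties.
\begin{enumerate}
\item It has at most $2W^4$ edges, arranged in $2W-1$ layers, and at most $W^W$ complete paths. The first layer consists of a single edge.
\item Each edge $e$ has a sign $\sigma_e=\pm1$ and a weight $\alpha_et+\beta_e$, where $\alpha_e,\beta_e$ are integers of modulus at most $Z^{2n+1}$.
\item For each $t\in\{0,\ldots,B-1\}$ the heaviest complete path is unique, has positive weight, and has sign $(-1)^t$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $0\le j\le n$ set $M_j=Z^{2(n-j)}$. A word of level $j$ is a string $\pi$ of $2^j-1$ digits from $\{0,\ldots,W-1\}$, and $|\pi|$ is the sum of its digits. A word of level $j+1$ has the form $\pi'\delta\pi''$, where $\pi',\pi''$ have level $j$ and $\delta$ is a digit. For integers $D$ and $m$, define $w_0(D,m,\emptyset)=Dmt$ and
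\[
w_{j+1}(D,m,\pi'\delta\pi'')=w_j(D-F,m,\pi')+\chi(m',\delta)+w_j(F,m'+\delta,\pi''),
\]
where $m'=m+|\pi'|$, $F=ZM_{j+1}$, $S=W^{n-j-1}$, and
\[
\chi(m',\delta)=-DSm'\delta-\tfrac F2\,\delta\,(S(\delta+1)-1).
\]
Observe that $|D|\le M_{j+1}$ implies $|D-F|\le M_j$ and $F\le M_j$.

Fix $t\in\{0,\ldots,B-1\}$ and let $t_j$ be the remainder of $t$ modulo $W^{n-j}$. We claim that there are words $\pi_j$ of level $j$, depending only on $t$, such that for $|D|\le M_j$ and $0\le m\le W^2-(2^j-1)W$,
\begin{equation}\label{eq:claim}
\begin{aligned}
w_j(D,m,\pi_j)&=w_j(D,0,\pi_j)+Dmt_j,\\
w_j(D,m,\pi)&\le w_j(D,m,\pi_j)-M_j\qquad\hbox{for }\pi\ne\pi_j .
\end{aligned}
\end{equation}
This is clear for $j=0$. Assume it for $j$, and let $D,m$ be in the range for $j+1$. Then $m$ and $m'+\delta$ are in the range for $j$, so that
\begin{equation}\label{eq:step}
w_{j+1}(D,m,\pi'\delta\pi'')=C+(D-F)mt_j+\Phi(m',\delta)-\epsilon,\qquad
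\Phi(m',\delta)=\chi(m',\delta)+F(m'+\delta)t_j .
\end{equation}
Here $C$ depends neither on $m$ nor on the word, $\epsilon=0$ if $\pi'=\pi''=\pi_j$, and $\epsilon\ge M_j$ otherwise. Both $|\chi|$ and $|\Phi|$ are at most
\[
M_{j+1}W^{n+2}+\tfrac F2W^{n+1}+FW^{n+2}\le2FW^{n+2}=M_j/4 .
\]
Hence a word with $\epsilon\ne0$ is lighter than any word with $\epsilon=0$ by at least $M_j/2\ge M_{j+1}$. For the words with $\epsilon=0$, the value $m'=m+|\pi_j|$ is fixed, and
\[
\Phi(m',\delta)-\Phi(m',\delta-1)=F\bigl(t_j-S\delta+\tfrac12\bigr)-DSm',\qquad |DSm'|\le F/8 .
\]
This difference is at least $3F/8$ if $\delta\le\delta^*:=\lfloor t_j/S\rfloor$, and at most $-3F/8$ if $\delta>\delta^*$. Since $\delta^*<W$ and $3F/8\ge M_{j+1}$, the word $\pi_{j+1}=\pi_j\delta^*\pi_j$ satisfies the second condition in \eqref{eq:claim}. For this word, the coefficient of $m$ in \eqref{eq:step} is $(D-F)t_j-DS\delta^*+Ft_j=Dt_{j+1}$. The claim follows.

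Now unfold the recursion for $w_n(0,0,\pi)$. We get a sum of $2W-1$ terms, which are of the form $D_imt$ in the odd positions $i$ and $\chi_i(m,\delta)$ in the even positions. Here $m<W^2$ is the sum of the digits already read, $\delta$ is the next digit, and $D_i,\chi_i$ depend only on $i$. Assign these terms as weights to edges $(i-1,m)\to(i,m)$ and $(i-1,m)\to(i,m+\delta)$, respectively, and keep only the vertices that can be reached from $(0,0)$. The complete paths correspond to the words of level $n$, and the heaviest one is $\pi_n$.

The zero word has weight 0, so that adding 1 to the weight of the first edge makes the maximum positive. The middle digit of $\pi_n$ is $t_{n-1}$, which has the parity of $t$. Give the sign $(-1)^\delta$ to the edges of the middle layer and the sign $+1$ to the others. The bounds on the coefficients follow from $|D_i|\le M_0$ and $|\chi_i|\le M_0/4$.
\end{proof}

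\subsection{Construction of the correction}\label{sec:corr}
Let $\mathcal G$ be the graph of Lemma \ref{lem:graph}, and let $r$ be the least integer such that $Q\ge8Z^{2n+1}$. Then $|\alpha_e|\le Q/8$ and $r=O(n^3)$. Set $\Theta=3\Gamma^{3r}$ and let $R$ be the least integer such that
\begin{equation}\label{eq:R}
2^R>(1+W^W)\,\Theta^{4W},
\end{equation}
so that $R=2^{O(n)}$. Given an integer $\ell\ge1$, associate with each edge $e$ the function
\begin{equation}\label{eq:Fe}
F_e(x)=\sigma_e\,g_{\alpha_e}(x)\sum_{\nu=0}^{\ell-1}2^{Rc_{e,\nu}}x^{-\nu},\qquad
c_{e,\nu}=\beta_e-8B\nu\alpha_e-4BQ\nu^2,
\end{equation}
and define
\[
f(x)=1-\sum_{\pi}\prod_{e\in\pi}F_e(x),
\]
where the sum is over the complete paths of $\mathcal G$. The purpose of the sum over $\nu$ is to repeat the same behaviour at $\ell$ different scales.

Firstly, we write $f$ as a determinant. Replace each edge $e$ by a chain of nodes joined by arcs of weight 1. The chain has one node for each factor of $g_{\alpha_e}$, labelled with that factor, followed by $\ell-1$ nodes labelled $1/x$. Call its last $\ell$ nodes the exits $0,\ldots,\ell-1$. From exit $\nu$, draw an arc of weight $\sigma_e2^{Rc_{e,\nu}}$ to the first node of the chain of each edge that follows $e$. We agree that the edge of the first layer follows all the edges of the last layer.

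Let $K$ be the weighted adjacency matrix of this new graph and $H(x)$ the diagonal matrix of the labels, where the nodes labelled $1/x$ are numbered first. All the cycles pass through the first node of the first chain, so that no two of them are disjoint. Moreover, a simple cycle is given by a complete path of $\mathcal G$ together with one exit for each of its edges. The cycle expansion of the determinant yields
\begin{equation}\label{eq:fdet}
\det(I-KH(x))=f(x).
\end{equation}
The matrix $H$ is as in Proposition \ref{prop:real}, with $L\le6rW^4$ independent of $\ell$, and $L'\le2(\ell-1)W^4$.

Secondly, we determine the sign of $f$ at the points
\[
x_{\nu,t}=2^{-RQ(8B\nu+t)}\in(0,1],\qquad 0\le\nu<\ell,\quad0\le t<B .
\]
By \eqref{eq:g}, the modulus of the term of index $\nu'$ in \eqref{eq:Fe}, evaluated at $x_{\nu,t}$, is within a factor $\Gamma^{3r}$ of $2^{R\psi(\nu')}$, where
\[
\psi(\nu')=(\gamma Q+\alpha_e+Q\nu')(8B\nu+t)+c_{e,\nu'} .
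\]
A direct computation gives
\[
\psi(\nu)=\alpha_et+\beta_e+\kappa,\qquad \kappa=\gamma Q(8B\nu+t)+4BQ\nu^2+Q\nu t\ge0,
\]
where $\kappa$ does not depend on $e$, and, for any integer $\delta$,
\[
\psi(\nu+\delta)-\psi(\nu)=\delta(Qt-8B\alpha_e)-4BQ\delta^2\le2BQ|\delta|-4BQ\delta^2\le-|\delta| .
\]
Therefore $\sigma_eF_e(x_{\nu,t})$ is within a factor $\Theta$ of $2^{R(\alpha_et+\beta_e+\kappa)}$. Let $w\ge1$ be the weight of the heaviest complete path, increased by $(2W-1)\kappa$. The term of $f(x_{\nu,t})$ given by this path has modulus at least $\Theta^{-2W}2^{Rw}$. Since the weights of the paths are integers, any other term, including the constant 1, has modulus at most $\Theta^{2W}2^{R(w-1)}$. In view of \eqref{eq:R}, the sign of $f(x_{\nu,t})$ is $(-1)^{t+1}$. Hence $f$ has a zero in each of the $\ell(B-1)$ disjoint intervals
\begin{equation}\label{eq:int}
(x_{\nu,t+1},\,x_{\nu,t}),\qquad0\le\nu<\ell,\quad0\le t<B-1 .
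\end{equation}

Thirdly, we make the perturbation small. Give the exponent $\theta=(2i-1)/(2p_j)$ to the label $h_{j,i}$ and the exponent $\theta=1$ to the label $1/x$. For $0<\tau\le1$, let $D_\tau$ be the diagonal matrix of the corresponding powers $\tau^\theta$. The entries of $D_\tau H(\tau x)$ either satisfy \eqref{eq:hbound} or equal $1/x$, just as those of $H(x)$, and the previous step used nothing else besides continuity. Thus $\det(I-KD_\tau H(x))$ has at least $\ell(B-1)$ zeros in $(0,\tau)$, while $KD_\tau\to0$ as $\tau\to0$.

Finally, given $k\ge d$, choose $n=\lfloor\frac15\log_2d\rfloor$ and $\ell=\lfloor k/d\rfloor$. Then $W^5\le d$ and $qr=n^{O(1)}$. For $d$ sufficiently large we get $2qL\le d/2$, $L'\le k/2$, and
\[
\ell(B-1)\ge\frac k{2d}\bigl(2^{n^2}-1\bigr)\ge k\,d^{(\log_2d)/30}.
\]
Applying Proposition \ref{prop:real} to $KD_\tau$, we arrive at our first main result.

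\begin{theorem}\label{th:scalar}
There is $d_0$ such that, for all $k\ge d\ge d_0$, there exists a real symmetric positive semidefinite QT matrix $A_0$ of type $(d,k)$, whose symbol depends only on $d$, with the following property. For any $\epsilon>0$ there is a real matrix $\Delta$, supported in the leading $k\times k$ block, such that $\|\Delta\|\le\epsilon$ and $A_0+\Delta$ has at least $k\,d^{(\log_2d)/30}$ distinct isolated eigenvalues in $(-\epsilon,0)$.
\end{theorem}

Observe that a symmetric $\Delta$ with the same support, whatever its norm, creates at most $k$ negative eigenvalues.

\subsection{Computational consequences}
By a floating point number with $m$ bits we mean a number $i\cdot2^j$, where $i$ and $j$ are integers with at most $m$ binary digits.

\begin{corollary}\label{cor:comp}
Let $d$ be sufficiently large.
\begin{enumerate}
\item For any $k\ge d$ there is a QT matrix $A$ of type $(d,k)$ for which a method that obtains at most one eigenvalue of $A$ from each eigenvalue of $A_N$ finds all the isolated eigenvalues only if $N\ge k\,d^{(\log_2d)/30}$. The same bound holds for the size of a regular pencil whose spectrum contains the isolated eigenvalues of $A$.
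\item There is a QT matrix $T(a)+E$ of type $(d,d)$, where the coefficients of $a$ and the entries of $E$ are floating point numbers with $(\log d)^{O(1)}$ bits, for which a list that approximates each isolated eigenvalue with relative error at most $1/2$ has at least $d^{(\log_2d)/30}$ elements.
\end{enumerate}
\end{corollary}
\begin{proof}
The first part follows by counting. For the second, take $\ell=1$ and $\tau=1$ in Section \ref{sec:corr}. The entries of $b(J)$ and of $\bm u_{j,i}$ are integers of modulus at most $(3r)^{2q}$. The nonzero entries of $K$ are $1$ and $\pm2^{R\beta_e}$, and the integers $R\beta_e$ have $O(n^3)$ bits. Since $K$ has zero diagonal, the matrices $b(J)\otimes I_L$ and $UKU^T$ have disjoint supports. This proves the claim on the data. Now take one zero of $f$ in each interval \eqref{eq:int} with $t$ even. Any two of these $B/2$ numbers differ by a factor greater than $2^{RQ}>3$, so that they have no common approximation with relative error at most $1/2$.
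\end{proof}

\section{Eigenvalues far from the essential spectrum}\label{sec:block}
The zeros found in the previous section live at many different scales. To place many zeros in a fixed interval we need exact identities in place of dominant terms. We obtain them from elliptic functions, for which we refer to \cite[Chapter XX]{ww}.

\subsection{Schur complements of elliptic matrices}
Let $M,N$ be finite matrices whose entries are meromorphic functions of $u\in\mathbb C$. We write $M\preceq N$ if there are constant matrices $C_1,C_2,C_3$ such that
\[
C_1NC_2+C_3=\begin{bmatrix}X_{11}&X_{12}\\X_{21}&X_{22}\end{bmatrix},\qquad
\det X_{22}\not\equiv0,\qquad M=X_{11}-X_{12}X_{22}^{-1}X_{21}.
\]
The block $X_{22}$ may be empty. The relation is transitive: constant operations on a Schur complement can be carried out on the first block row and column, and a Schur complement of a Schur complement is a Schur complement. It is also preserved by direct sums and by invertible affine changes of the variable. Moreover,
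\begin{equation}\label{eq:rules}
M+N\preceq M\oplus N,\qquad MN\preceq M\oplus N,\qquad M^{-1}\preceq M,
\end{equation}
whenever the left-hand sides are defined. For the last two relations, use the matrices $\left[\begin{smallmatrix}0&M\\N&-I\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}0&I\\-I&M\end{smallmatrix}\right]$. We denote by $N^{\oplus m}$ the direct sum of $m$ copies of $N$.

For a matrix $M$ of meromorphic functions on the Riemann sphere or on a torus $\mathbb C/\Lambda$, the McMillan degree $\deg M$ is the sum, over all points, of the largest order of pole of a minor of $M$ at that point. The empty minor, equal to 1, is included. The formulas for the minors of a sum and of a product show that $\deg$ is subadditive for sums, products and direct sums. Composition with a holomorphic map of degree $m$ multiplies $\deg M$ by $m$. Finally, $\deg M^{-1}=\deg M$, since the minors of $M^{-1}$ are, up to sign, those of $M$ divided by $\det M$, and $\det M$ has as many zeros as poles.

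We use the classical realization theorem \cite[Chapter 6]{kailath}: a rational matrix $M(z)$ of degree $\delta$ with no pole at $z_0$ can be written as $C_3+C_1((z-z_0)^{-1}I_\delta-C_0)^{-1}C_2$, with constant $C_i$. In particular, $M(z)\preceq zI_\delta$.

For a lattice $\Lambda$, let $\wp_\Lambda$ be its Weierstrass function and set $P_\Lambda=\diag(\wp_\Lambda,\wp_\Lambda')$, which has degree 5.

\begin{lemma}\label{lem:ell}
If $M$ is an $m\times m$ matrix of degree $\delta$ on $\mathbb C/\Lambda$, then $M\preceq P_\Lambda^{\oplus2(\delta+m)}$.
\end{lemma}
\begin{proof}
Even elliptic functions are rational functions of $\wp_\Lambda$. Thus $M=M_1(\wp_\Lambda)+\wp_\Lambda'M_2(\wp_\Lambda)$, where $M_1,M_2$ are the rational matrices defined by
\[
M_1(\wp_\Lambda(u))=\frac{M(u)+M(-u)}2,\qquad M_2(\wp_\Lambda(u))=\frac{M(u)-M(-u)}{2\wp_\Lambda'(u)} .
\]
The right-hand sides have degree at most $2\delta$ and $2\delta+3m$. Since $\wp_\Lambda$ has degree 2, we get $\deg M_1\le\delta$ and $\deg M_2\le\delta+2m$. The realization theorem and \eqref{eq:rules} give $M\preceq\wp_\Lambda I_{2\delta+2m}\oplus\wp'_\Lambda I_m$.
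\end{proof}

\subsection{Many copies of an isogeny}
Let $\Lambda\subset\Lambda'$ be lattices with index $W$. By Lemma \ref{lem:ell}, one copy of $P_{\Lambda'}$ is obtained from $O(W)$ copies of $P_\Lambda$. Along a chain of lattices, this would cost a factor of order $W$ at each step. The next lemma reduces that factor to $O(\log W)$, provided that multiples of the argument are available.

\begin{lemma}\label{lem:mass}
Let $W=4^\nu$, with $\nu\ge1$, and let $\Lambda\subset\Lambda'$ have index $W$. Then
\[
P_{\Lambda'}(u)^{\oplus W}\preceq\bigoplus_{l=0}^\nu P_\Lambda(2^lu)^{\oplus784W}.
\]
\end{lemma}
\begin{proof}
Unless otherwise stated, degrees refer to $\mathbb C/\Lambda$, on which $u\mapsto2^lu$ has degree $4^l$. Let $\mathcal T_\nu=2^{-\nu}\Lambda/\Lambda$, a group of order $W$. Consider the $W\times W$ matrix
\[
V_\nu(u)=\Bigl(\,\prod_{l=0}^{\nu-1}\wp_\Lambda\bigl(2^l(u+t)\bigr)^{i_l}\Bigr),
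\]
with rows indexed by $t\in\mathcal T_\nu$ and columns by $(i_0,\ldots,i_{\nu-1})\in\{0,1,2,3\}^\nu$, and set $V_0=1$. We have
\[
V_\nu(u)=S_\nu(u)\,\bigl(V_{\nu-1}(2u)\otimes I_4\bigr),
\]
where the entry of $S_\nu(u)$ in row $t$ and column $(t',i_0)\in\mathcal T_{\nu-1}\times\{0,1,2,3\}$ is $\wp_\Lambda(u+t)^{i_0}$ if $2t=t'$, and 0 otherwise. Up to permutations, $S_\nu$ is the direct sum of $W/4$ Vandermonde matrices of size 4. Each of them has degree at most 24, and is invertible since its four nodes are distinct functions. By induction,
\[
V:=V_\nu=X_0(u)X_1(2u)\cdots X_{\nu-1}(2^{\nu-1}u),\qquad X_l=S_{\nu-l}\otimes I_{4^l},
\]
where each $X_l$ is invertible and has degree at most $6W$. From Lemma \ref{lem:ell} and \eqref{eq:rules} we obtain
\begin{equation}\label{eq:V}
V\preceq\bigoplus_{l=0}^{\nu-1}P_\Lambda(2^lu)^{\oplus14W},\qquad \deg V\le6W\sum_{l=0}^{\nu-1}4^l\le2W^2 .
\end{equation}

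Let $g$ be either $\wp_{\Lambda'}$ or $\wp'_{\Lambda'}$, so that $\deg g\le3W$, and set $G(u)=\diag(g(u+t))_{t\in\mathcal T_\nu}$. A translation of $u$ by an element of $\mathcal T_\nu$ permutes the rows of $V$ and the diagonal entries of $G$ in the same way, hence it leaves $V^{-1}GV$ unchanged. Therefore
\[
V(u)^{-1}G(u)V(u)=X(2^\nu u)
\]
for a matrix $X$ on $\mathbb C/\Lambda$. Comparing degrees, we find $W\deg X\le2W^2+3W^2+2W^2$, that is, $\deg X\le7W$. By Lemma \ref{lem:ell}, $X\preceq P_\Lambda^{\oplus16W}$. Since $G=VX(2^\nu u)V^{-1}$, it follows from \eqref{eq:rules} and \eqref{eq:V} that $G\preceq\bigoplus_{l=0}^\nu P_\Lambda(2^lu)^{\oplus28W}$. Using both choices of $g$, we get
\[
\bigoplus_{t\in\mathcal T_\nu}P_{\Lambda'}(u+t)\preceq\bigoplus_{l=0}^\nu P_\Lambda(2^lu)^{\oplus56W}.
\]
It remains to remove the translations. Lemma \ref{lem:ell}, applied on $\mathbb C/\Lambda'$ to $v\mapsto P_{\Lambda'}(v-t)$, gives $P_{\Lambda'}(u)\preceq P_{\Lambda'}(u+t)^{\oplus14}$. Since $14\cdot56=784$, the proof is complete.
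\end{proof}

\subsection{Reduction to algebraic functions of low degree}
From now on, $\wp$ is the Weierstrass function of $\Lambda_0=\mathbb Z+\cu\mathbb Z$, where $\cu^2=-1$, and $P=P_{\Lambda_0}$.

\begin{proposition}\label{prop:phi}
Let $n,\nu\ge2$, and let $r$ be the least integer such that $Q>2^{n\nu}$. There are a number $0<\theta\le p_r2^{-n\nu}$, a meromorphic function $\varphi\not\equiv0$ that vanishes on $\theta(\mathbb Z+\frac12)$, and a diagonal matrix $Y$ of size
\[
L\le4^\nu\,(784(\nu+1))^n\,(n\nu)^{O(1)},
\]
such that $\varphi\preceq Y$, and each diagonal entry of $Y$ has the form $\wp((u+i)/p_j)$ with $i\in\{-1,0,1\}$ and $j\le r$.
\end{proposition}
\begin{proof}
Observe that $r\le n\nu$ and $Q\le p_r2^{n\nu}$. Set $W=4^\nu$, $\Lambda_j=W^{-j}\mathbb Z+\cu\mathbb Z$, and
\[
\varphi(u)=\wp_{\Lambda_n}(u/Q)-\wp_{\Lambda_n}(W^{-n}/2),\qquad\theta=QW^{-n}.
\]
Then $\varphi$ has period $\theta\le p_r2^{-n\nu}$ and vanishes at $\theta/2$. Apply Lemma \ref{lem:mass} to the $n$ inclusions $\Lambda_{j-1}\subset\Lambda_j$. We find that $\varphi\preceq N$, where $N$ is a direct sum of $(784(\nu+1))^n$ matrices of the form $P(2^lu/Q)^{\oplus W}$, with $0\le l\le n\nu$. It suffices to obtain each $P(2^lu/Q)$ from $(n\nu)^{O(1)}$ functions of the required form.

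By \eqref{eq:crt}, after absorbing $i_0$ in the first fraction, we may write $2^l/Q=\sum_{j=1}^rm_j/p_j$, where $p_j$ does not divide $m_j$ and $|m_j|\le3p_r$. The addition formulas express $\wp(v+v')$ and $\wp'(v+v')$ by means of a fixed number of arithmetic operations on the entries of $P(v)$ and $P(v')$, the only nonconstant divisor being $\wp(v)-\wp(v')$. By \eqref{eq:rules}, there is an absolute constant $C$ such that
\[
P((\alpha+\alpha')u)\preceq\bigl(P(\alpha u)\oplus P(\alpha'u)\bigr)^{\oplus C}
\]
whenever $\alpha$, $\alpha'$ and $\alpha\pm\alpha'$ are nonzero. This condition holds if $\alpha,\alpha'$ are sums of the fractions $m_j/p_j$ over disjoint nonempty sets of indices, since their reduced denominators are distinct and greater than 1. Adding the $r$ fractions along a balanced binary tree, we need at most $C^{\lceil\log_2r\rceil}=(n\nu)^{O(1)}$ copies of each $P(m_ju/p_j)$.

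Next, Lemma \ref{lem:ell} gives $P(m_jv)\preceq P(v)^{\oplus(10m_j^2+4)}$, which we use with $v=u/p_j$. Finally, the identity
\[
\wp'(v)\,\wp'(v')=\bigl(\wp(v-v')-\wp(v+v')\bigr)\bigl(\wp(v)-\wp(v')\bigr)^2,
\]
with $v=u/p_j$ and $v'=1/p_j$, gives $\wp'(u/p_j)$ from four functions of the required form, because $\wp'(1/p_j)\ne0$.
\end{proof}

\subsection{Construction of the block Toeplitz matrix}
The functions $\wp((u+i)/p)$ are algebraic of degree at most $p^2$ over $\mathbb C(\wp(u))$. We show that they appear in the resolvent of a banded block Toeplitz matrix of small norm.

\begin{lemma}\label{lem:toep}
There is an absolute constant $C$ with the following property. Let $p$ be an odd prime, $i\in\{-1,0,1\}$, $u_0\in[\frac15,\frac14]$ and $\kappa\ge Cp^6$. Set $y(u)=\wp((u+i)/p)$ and $\mu=\kappa(\wp(u)-\wp(u_0))$. There are a block Toeplitz matrix $T$, with $p^2\times p^2$ blocks, block bandwidth at most $p^2$ and $\|T\|\le2$, and vectors $\bm v,\bm w$ supported on the first block, such that, for $u$ near $u_0$,
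\[
y(u)-y(u_0)=\mu\,\bm w^T(I-\mu T)^{-1}\bm v .
\]
\end{lemma}
\begin{proof}
Let $\rho$ be the rational function of degree $p^2$ such that $\wp(pv)=\rho(\wp(v))$. Then $\rho(y(u))=\wp(u)$. The zeros of $\rho-\wp(u_0)$ are the $p^2$ distinct numbers $\wp((u_0+\omega)/p)$, $\omega\in\Lambda_0/p\Lambda_0$, one of which is $y(u_0)$. The poles of $\rho$ are $\infty$ and the numbers $\wp(\omega/p)$, $\omega\in\Lambda_0\setminus p\Lambda_0$. Setting $\eta=y(u)-y(u_0)$ and $c_1=y'(u_0)/\wp'(u_0)\ne0$, we may write
\begin{equation}\label{eq:eta}
\frac{c_1\mu}\kappa=\eta\,\frac{N(\eta)}{D(\eta)},
\end{equation}
where $N$ and $D$ are products of at most $p^2-1$ factors of the form $1-\eta/\eta_l$.

We have $|c_1|=O(p^2)$, since $(u_0+i)/p$ has distance at least $1/(5p)$ from $\Lambda_0$. The formula $\wp(v)-\wp(v')=-\sigma(v+v')\sigma(v-v')/(\sigma(v)\sigma(v'))^2$, where $\sigma$ is the Weierstrass sigma function, applied in a period parallelogram, shows that
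\[
|\wp(v)-\wp(v')|\ge c_0\dist(v-v',\Lambda_0)\dist(v+v',\Lambda_0)
\]
for an absolute constant $c_0>0$. If $v=(u_0+i)/p$ and $v'$ corresponds to another zero or to a finite pole, then both distances are at least $1/(5p)$. Thus $1/|\eta_l|=O(p^2)$.

Define $\xi$ by $\eta=c_1\mu(1+\xi)/\kappa$, so that $\xi\to0$ as $u\to u_0$. Then \eqref{eq:eta} becomes $\xi=\Pi(\xi,\mu)$, where
\[
\Pi(z,\mu)=D(\zeta)-1-(1+z)(N(\zeta)-1)=\sum_{j=1}^{p^2-1}\mu^j\Pi_j(z),\qquad\zeta=\frac{c_1\mu(1+z)}\kappa ,
\]
and the polynomials $\Pi_j$ have degree at most $p^2$. As a polynomial in $z$ and $\mu$, each $\zeta/\eta_l$ has coefficients whose moduli sum to $O(p^4/\kappa)$. Hence, if $C$ is large enough, the moduli of the coefficients of $\Pi$ sum to at most $1/2$.

Define $T$ on tuples $\bm x=(\bm x_0,\ldots,\bm x_{p^2-1})$ of vectors of $\ell^2$ by
\[
(T\bm x)_0=\sum_{j\ge1}\Pi_j(0)\,\bm x_j,\qquad
(T\bm x)_1=\sum_{j\ge1}T(z^{-1}\Pi_j)\,\bm x_j,\qquad
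(T\bm x)_j=\bm x_{j-1}\quad(j\ge2).
\]
After interleaving the components, $T$ is block Toeplitz with the stated block size and bandwidth, and $\|T\|\le\frac12+\frac12+1$. Let $\bm v=(\bm e_1,\bm e_1,0,\ldots,0)$. For small $\mu$, the solution of $(I-\mu T)\bm x=\bm v$ satisfies $\bm x_j=\mu^{j-1}\bm x_1$ for $j\ge1$, and
\[
T\bigl(1-z^{-1}\Pi(z,\mu)\bigr)\,\bm x_1=\bm e_1,\qquad\bm x_0=\bm e_1+\Pi(0,\mu)\,\bm x_1 .
\]
The scalar Toeplitz matrix in this formula is invertible. Since $\xi=\Pi(\xi,\mu)$, it maps the vector $(\xi,\xi^2,\ldots)^T\in\ell^2$ to $\Pi(0,\mu)\bm e_1$. Hence $\Pi(0,\mu)\bm x_1=(\xi,\xi^2,\ldots)^T$, and the first entry of $\bm x_0$ is $1+\xi$. The choice $\bm w=(c_1\kappa^{-1}\bm e_1,0,\ldots,0)$ completes the proof.
\end{proof}

Now let $\varphi$, $Y$ and $\theta$ be as in Proposition \ref{prop:phi}, and let $\varphi$ be the Schur complement of $X_{22}$ in $X=C_1YC_2+C_3$. Then $\det X=\varphi\det X_{22}\not\equiv0$. Since $Y$ has no poles in $[\frac1{10},\frac14]$, the function $\det X$ vanishes at all the points of $\theta(\mathbb Z+\frac12)$ in this interval. Choose $u_0\in[\frac15,\frac14]$ with $\det X(u_0)\ne0$, and set $K=-C_2X(u_0)^{-1}C_1$. Then
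\begin{equation}\label{eq:detX}
\det\bigl(I-K(Y(u)-Y(u_0))\bigr)=\det X(u)/\det X(u_0).
\end{equation}

Apply Lemma \ref{lem:toep} to each diagonal entry of $Y$ with the same $\kappa=Cp_r^6$, take the direct sum of the resulting matrices, interleave their blocks, and group $p_r^2$ consecutive blocks together. We obtain a block tridiagonal Toeplitz matrix $T$, with block size at most $Lp_r^4$ and $\|T\|\le2$, and matrices $U,V$ supported on the first block, such that
\begin{equation}\label{eq:transfer}
Y(u)-Y(u_0)=\mu\,V^T(I-\mu T)^{-1}U,\qquad\mu=\mu(u)=\kappa(\wp(u)-\wp(u_0)),
\end{equation}
for $u$ near $u_0$. The function $\wp$ is real and strictly decreasing on $(0,\frac12)$. Increasing the absolute constant $C$ if necessary, we find $\frac1{10}\le u_1<u_2<u_0$ with $\mu(u_1)=\frac14$ and $\mu(u_2)=\frac16$. By analytic continuation, \eqref{eq:transfer} holds on $[u_1,u_0]$. In view of \eqref{eq:detX} and Lemma \ref{lem:det}, each point $u\in(u_1,u_2)\cap\theta(\mathbb Z+\frac12)$ gives an isolated eigenvalue $1/(2\mu(u))\in(2,3)$ of
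\[
A=\tfrac12\bigl(T+UKV^T\bigr),
\]
and these eigenvalues are distinct. Since $\wp'$ is bounded on $[\frac1{10},\frac14]$, we have $1/(u_2-u_1)=O(\kappa)$. Therefore their number is at least
\[
\frac{u_2-u_1}\theta-1\ge\frac{2^{n\nu}}{(n\nu)^{O(1)}}-1 .
\]

Given $s$, choose $\nu=\lfloor\frac14\log_2s\rfloor$ and $n=\lfloor\nu/\log_2(784(\nu+1))\rfloor$. The block size is at most $s^{3/4}(\log s)^{O(1)}$. For large $s$ this is less than $s$, and we may pad the blocks with zeros. Since $n\nu$ has the order of $(\log s)^2/\log\log s$, we have proved our second main result.

\begin{theorem}\label{th:block}
There is an absolute constant $c>0$ such that, for all sufficiently large $s$, there exist $A_{-1},A_0,A_1,E_0\in\mathbb C^{s\times s}$ with the following property. The block tridiagonal Toeplitz matrix with blocks $A_{-1},A_0,A_1$ has norm at most 1, while
\[
A=\begin{bmatrix}A_0+E_0&A_1\\A_{-1}&A_0&A_1\\&A_{-1}&A_0&\ddots\\&&\ddots&\ddots\end{bmatrix}
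\]
has at least $s^{c\log s/\log\log s}$ distinct isolated eigenvalues in the interval $(2,3)$.
\end{theorem}

By Proposition \ref{prop:jensen}, $\log\|E_0\|$ is superpolynomial in $s$ in any example of this kind.

\section{Upper bounds and the permanent}\label{sec:upper}
Let $\mathcal N(s)$ be the supremum of the number of isolated eigenvalues of a scalar complex QT matrix of type $(s,s)$. Let $\dc(n)$ be the least size of a matrix of affine forms over $\mathbb C$ whose determinant is the permanent of an $n\times n$ matrix of indeterminates. Both functions are nondecreasing. Valiant's conjecture \cite{valiant} states that $\dc(n)$ is not polynomially bounded. The stronger conjecture $\mathrm{VP}\ne\mathrm{VNP}$ states that the permanent has no arithmetic circuits of polynomial size.

We use two known results, see \cite{valiant}, \cite{vsbr} and \cite[Chapter 2]{burgisser}.
\begin{enumerate}
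\item[(a)] If a complex polynomial $\Psi(\bm\delta,\bm y)$ has an arithmetic formula of size $m$, then $\sum_{\bm\delta\in\{0,1\}^n}\Psi(\bm\delta,\bm y)$ is the permanent of a matrix of size $(m+n)^{O(1)}$ whose entries are constants or components of $\bm y$.
\item[(b)] If the permanent has arithmetic circuits of polynomial size, then $\dc(n)=n^{O(\log n)}$.
\end{enumerate}

\begin{theorem}\label{th:valiant}
There is an integer $C$ such that $\mathcal N\bigl(n^C\dc(n^C)\bigr)\ge2^n-1$ for all $n\ge2$. Consequently, if $\mathcal N(s)\le\exp(s^{o(1)})$, then $\dc(n)$ is not polynomially bounded. If $\mathcal N(s)\le\exp((\log s)^{O(1)})$, then $\mathrm{VP}\ne\mathrm{VNP}$ over $\mathbb C$.
\end{theorem}
\begin{proof}
Let $r\le n$ be the least integer such that $Q>2^n$, and choose $R$ with $2^R>(2^n+1)\Gamma^{6rn}$. For $\bm\delta\in\{0,1\}^n$ write $[\bm\delta]=\sum_{j=0}^{n-1}2^j\delta_j$, and define
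\[
f=1-\sum_{\bm\delta\in\{0,1\}^n}(-1)^{\delta_0}\,2^{R(1-[\bm\delta]^2)}\prod_{j=0}^{n-1}g_{2^{j+1}\delta_j}.
\]
Let $t\in\{0,\ldots,2^n-1\}$ and $x=2^{-RQt}$. By \eqref{eq:g}, the modulus of the term of index $\bm\delta$ is within a factor $\Gamma^{3rn}$ of $2^{R\psi}$, where $\psi=1+n\gamma Qt+t^2-(t-[\bm\delta])^2$. By the choice of $R$, the term with $[\bm\delta]=t$ exceeds in modulus the sum of all the others and of the constant 1. So $f(2^{-RQt})$ has sign $(-1)^{t+1}$, and $f$ has at least $2^n-1$ positive zeros.

Now regard $f$ as a polynomial in $q$ indeterminates $y_1,\ldots,y_q$ standing for the functions $h_{j,i}$. Each $g_\alpha$ is a nonconstant monomial of degree at most $3r$, so that $f$ has constant term 1. On $\{0,1\}^n$ we have $(-1)^{\delta_0}=1-2\delta_0$ and
\[
g_{2^{j+1}\delta_j}=\delta_jg_{2^{j+1}}+(1-\delta_j)g_0,\qquad
2^{-R[\bm\delta]^2}=\prod_{j,l=0}^{n-1}\bigl(1+\delta_j\delta_l(2^{-R2^{j+l}}-1)\bigr).
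\]
Writing also $1=\sum_{\bm\delta}2^{-n}$, we see that (a) applies with $m=n^{O(1)}$. Hence $f=\det(C_0+\sum_{l=1}^qy_lC_l)$, where the constant matrices $C_l$ have size $D\le\dc(n^{O(1)})$. Since $\det C_0=1$, we may assume that $C_0=I$. Then
\[
f=\det\bigl(I-K\diag(y_1I_D,\ldots,y_qI_D)\bigr),\qquad
K=-\begin{bmatrix}C_1\\\vdots\\C_q\end{bmatrix}\begin{bmatrix}I_D&\cdots&I_D\end{bmatrix}.
\]
Proposition \ref{prop:real}, with $L'=0$ and $L=qD$, gives $\mathcal N(2q^2D)\ge2^n-1$. Since $q=O(n^3)$, this proves the inequality.

If $\dc$ is polynomially bounded, the inequality gives $\mathcal N(n^{O(1)})\ge2^n-1$, which excludes the bound $\exp(s^{o(1)})$. If $\mathrm{VP}=\mathrm{VNP}$, then by (b) it gives $\mathcal N(n^{O(\log n)})\ge2^n-1$, which excludes the bound $\exp((\log s)^{O(1)})$.
\end{proof}

\section{Conclusions and open problems}\label{sec:concl}
A finitely representable QT matrix may have superpolynomially many isolated eigenvalues, even though they are the zeros of a determinant of linear size. Thus no truncation parameter that is polynomial in the bandwidth and in the size of the correction can guarantee that the strategy of \cite{bimmr} finds them all. The results are asymptotic and concern the worst case. The examples are large and their entries span many orders of magnitude, so that they are consistent with the good practical behaviour reported in \cite{bimmr}.

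The true growth of $\mathcal N(s)$ remains open. A better graph in Lemma \ref{lem:graph} could improve only the constant in the exponent, because of Gusfield's upper bound for parametric shortest paths, see \cite{gr}. Proposition \ref{prop:real}, however, accepts arbitrary determinants, and cancellations might give more. It is also open whether Theorem \ref{th:block} has an analogue for scalar banded symbols, and whether its factor $\log\log s$ can be removed. Finally, our corrections have large rank, and it would be useful to know whether scalar QT matrices with a correction of bounded rank obey a polynomial bound.

\end{document}
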